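# A SCALAR PROOF OF THE STABILITY CONDITIONS FOR COMPLEX MAXIMUM LIKELIHOOD ICA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li and Adalı gave five inequalities that are necessary and sufficient for a separating equilibrium of complex maximum likelihood (ML) independent component analysis (ICA) to be stable, in the sense that the expected Hessian is positive definite. We give a simpler proof under the assumptions used in their derivation: the sources are independent with zero mean, and derivatives may be taken under the expectation. The sources may be noncircular, and the model densities need not match them. The proof linearizes the update and completes one square, after which the only positivity test needed is that $a|z|^2+\mathrm{Re}(bz^2)$ is positive definite exactly when $a>|b|$. It also yields a shorter, equivalent set of conditions, which we apply to second-order circular sources and to Gaussian sources.

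*Index Terms*— Independent component analysis, Maximum likelihood, Local stability, Noncircular sources

## 1. INTRODUCTION

In complex ICA, one observes $\mathbf{x}=\mathbf{A}\mathbf{s}$, where $\mathbf{A}\in\mathbb{C}^{N\times N}$ is invertible and $\mathbf{s}$ has independent entries. The natural gradient ML algorithm adapts a matrix $\mathbf{W}$ so that $\mathbf{y}=\mathbf{W}\mathbf{x}$ recovers the sources up to order and scale. For zero-mean sources and regular model densities, Li and Adalı [1] determined when the expected Hessian of the cost is positive definite at such a solution.

Their analysis extends that of Amari *et al.* [2] for real signals, where a relative change of $\mathbf{W}$ (see also [3]) splits the Hessian into terms for single sources and terms for pairs. We use the same splitting. We reach it by linearizing the mean update, a standard approach in the real case [3], [4] that was recently treated in detail by Forré [5, Theorem 7.20]. Further work on complex ML ICA, its stability and its Fisher information includes [6]–[8]. Our comparison is with the proof in [1], the simplest known to us; we have not examined the full texts of [6]–[8].

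That proof evaluates three second-order sums and forms a $4\times4$ Hermitian matrix for each pair of sources, indexed by two perturbation entries and their conjugates. It then applies the block positivity criterion to the partition that separates the entries from their conjugates. The last two conditions come from the trace and determinant of the resulting matrix $\mathbf{H}_1-\mathbf{H}_2\mathbf{H}_1^{-1}\mathbf{H}_2^*$, whose expansion is left to the reader.

In this paper, we instead eliminate one of the two complex entries. This is the classical method of completing the square, and the gain lies in the choice of variable. What remains is a form in a single complex number, of the same type as the single-source terms, so one scalar test settles everything. The determinant condition of [1] becomes a difference of two squares, and the trace condition follows from exchanging the two sources. No augmented matrix or matrix positivity criterion is needed, and all of the algebra is displayed.

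## 2. WIRTINGER DERIVATIVES AND A SCALAR TEST

For a real-differentiable function $g$ of $z=z_{re}+\mathrm{i}z_{im}$, let $\partial/\partial z=\frac12(\partial/\partial z_{re}-\mathrm{i}\,\partial/\partial z_{im})$ and $\partial/\partial z^*=\frac12(\partial/\partial z_{re}+\mathrm{i}\,\partial/\partial z_{im})$. Then

$$dg=\frac{\partial g}{\partial z}\,dz+\frac{\partial g}{\partial z^*}\,dz^*. \tag{1}$$

When $g$ is real valued, the two terms are conjugates of each other.

For $a\in\mathbb{R}$ and $b\in\mathbb{C}$, define

$$h_{a,b}(z)=a|z|^2+\mathrm{Re}(bz^2).$$

The minimum of $h_{a,b}$ on the unit circle is $a-|b|$. Hence

$$h_{a,b}\ \text{is positive definite}\iff a>|b|. \tag{2}$$

## 3. THE COMPLEX ML ICA UPDATE

Let $p_i$ be the model density for the $i$th source, and put

$$f_i=-\log p_i,\qquad \psi_i=\frac{\partial f_i}{\partial y_i},\qquad \eta_i=\frac{\partial\psi_i}{\partial y_i},\qquad \theta_i=\frac{\partial\psi_i}{\partial y_i^*}.$$

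These functions are always evaluated at $y_i$. The function $\theta_i$ is real, since it is one quarter of the Laplacian of $f_i$. The expected negative log-likelihood is

$$L(\mathbf{W})=\sum_iE\{f_i(y_i)\}-2\log|\det\mathbf{W}|. \tag{3}$$

Let $\mathbf{G}(\mathbf{W})=E\{\boldsymbol{\psi}\mathbf{y}^T\}-\mathbf{I}$. From (1), $d\mathbf{y}=d\mathbf{W}\,\mathbf{W}^{-1}\mathbf{y}$ and $d\log|\det\mathbf{W}|=\mathrm{Re}\,\mathrm{tr}(d\mathbf{W}\,\mathbf{W}^{-1})$, we obtain

$$dL=2\,\mathrm{Re}\sum_{i,j}G_{ij}\,(d\mathbf{W}\,\mathbf{W}^{-1})_{ij}. \tag{4}$$

The natural gradient update with step size $\mu>0$ is

$$\triangle\mathbf{W}=\mu\,[\mathbf{I}-\boldsymbol{\psi}^*\mathbf{y}^H]\,\mathbf{W}. \tag{5}$$

Its mean is $-\mu\mathbf{G}^*\mathbf{W}$, where the star denotes entrywise conjugation.

## 4. STABILITY OF THE SEPARATING SOLUTION

Fix a separating matrix $\mathbf{W}_0$, such as $\mathbf{A}^{-1}$, and from now on let $\mathbf{y}=\mathbf{W}_0\mathbf{x}$. This matrix is an equilibrium when $\mathbf{G}(\mathbf{W}_0)=\mathbf{0}$, that is, when

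$$E\{\boldsymbol{\psi}\mathbf{y}^T\}=\mathbf{I}. \tag{6}$$

We keep the notation of [1] for the moments:

$$\begin{aligned}\alpha_i&=E\{y_i^2\}, & \gamma_i&=E\{\eta_i\}, & u_i&=E\{y_i^2\eta_i\},\\ \beta_i&=E\{|y_i|^2\}, & \delta_i&=E\{\theta_i\}, & v_i&=E\{|y_i|^2\theta_i\}.\end{aligned} \tag{7}$$

We make the following assumptions, all of which are used in [1], some implicitly.

- **(A1)** The $y_i$ are independent and have zero mean.
- **(A2)** The equilibrium equation (6) holds.
- **(A3)** Each $f_i$ is $C^2$ on an open set that contains $y_i$ with probability one, and the moments (7) exist. Near $\mathbf{W}_0$, both $L$ and $\mathbf{G}$ are differentiable, and their derivatives may be taken under the expectation.

By dominated convergence, (A3) holds, for example, if the sources have finite variance and the $f_i$ have bounded continuous second derivatives on $\mathbb{C}$. Section 5 shows that the zero-mean assumption cannot be dropped.

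As in [1], the equilibrium is called *stable* if the Hessian of $L$ at $\mathbf{W}_0$ is positive definite. An equilibrium with a singular Hessian therefore does not count as stable. The remark at the end of Appendix A shows that this notion is equivalent to local exponential stability of the mean of (5) for all sufficiently small $\mu$.

**Theorem 1** (Li and Adalı [1]) *Under (A1)–(A3), $\mathbf{W}_0$ is stable if and only if, for all $i$ and all $j\neq i$,*

$$v_i>0, \tag{8}$$

$$v_i^2>|u_i+1|^2, \tag{9}$$

$$\beta_j\delta_i>0, \tag{10}$$

$$\frac{(\beta_i\delta_j)^2-1-|\alpha_i\gamma_j|^2}{\beta_i\delta_j}+\frac{(\beta_j\delta_i)^2-1-|\alpha_j\gamma_i|^2}{\beta_j\delta_i}>0, \tag{11}$$

$$\begin{aligned}&(\beta_i\delta_j\beta_j\delta_i-1)^2+|\alpha_i\gamma_j|^2|\alpha_j\gamma_i|^2-(\beta_j\delta_i)^2|\alpha_i\gamma_j|^2\\&\qquad-(\beta_i\delta_j)^2|\alpha_j\gamma_i|^2-2\,\mathrm{Re}(\alpha_i\gamma_j\alpha_j\gamma_i)>0.\end{aligned} \tag{12}$$

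Appendix A contains the proof, which passes through a shorter criterion. To state it, write for a given pair $i\ne j$

$$\begin{aligned}a&=\beta_j\delta_i, & b&=\alpha_j\gamma_i, & \Delta&=a^2-|b|^2,\\ a'&=\beta_i\delta_j, & b'&=\alpha_i\gamma_j, & \Delta'&=a'^2-|b'|^2.\end{aligned} \tag{13}$$

A prime thus denotes the exchange of $i$ and $j$.

**Corollary 1** *Under (A1)–(A3), $\mathbf{W}_0$ is stable if and only if $v_i>|u_i+1|$ for all $i$ and, for all $i<j$,*

$$a>|b|\qquad\text{and}\qquad a'\Delta-a>|b'\Delta+b^*|. \tag{14}$$

## 5. EXAMPLES

*Second-order circular sources.* If all $\alpha_i$ vanish, then $b=b'=0$, and (14) reduces to $a>0$ and $aa'>1$. This has the same form as the pair condition for real sources [2]. These two inequalities remain necessary for noncircular sources, because (14) gives $a>0$ and $a'>a/\Delta\ge1/a$. With the $\beta_i$ and $\delta_i$ held fixed, noncircularity can therefore only tighten the pair conditions, in agreement with the observation in [1].

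*Gaussian sources.* Let the $y_i$ be zero-mean Gaussian with $\beta_i=1$ and $\alpha_i=\rho_i\in[0,1)$, and let the model densities be the true ones. Then $\psi_i=(y_i^*-\rho_iy_i)/(1-\rho_i^2)$, so

$$v_i=\delta_i=\frac1{1-\rho_i^2},\qquad\gamma_i=-\rho_i\delta_i,\qquad u_i+1=(1-2\rho_i^2)\delta_i.$$

Thus $v_i>|u_i+1|$ exactly when $\rho_i\neq0$. With $r=\rho_i\rho_j$, we have $b=-ra$ and $b'=-ra'$. Hence $a>|b|$, and

$$\begin{aligned}a'\Delta-a-|b'\Delta+b^*|&=(1-r)a'\Delta-(1+r)a\\&=a^2a'(1+r)(\rho_i-\rho_j)^2.\end{aligned}$$

The solution is therefore stable exactly when the $\rho_i$ are nonzero and distinct. Distinctness is the known condition for separating complex Gaussian sources [9].

*Sources with nonzero mean.* Let $N\ge2$ and $y_i=1+\epsilon_i$, where the $\epsilon_i$ are independent circular Gaussian variables of unit variance. The true densities give $\psi_i=(y_i-1)^*$. Then (6) holds, $\beta_i=v_i=2$, $\delta_i=1$ and $\gamma_i=u_i=0$, so (8)–(12) all hold. However, $\mathbf{U}\mathbf{y}$ has the same distribution as $\mathbf{y}$ for every unitary $\mathbf{U}$ that fixes $[1,\ldots,1]^T$. Hence $L$ is constant along a smooth curve through $\mathbf{W}_0$, and the Hessian is not positive definite.

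## 6. CONCLUSIONS

Under (A1)–(A3), the conditions of Li and Adalı for a positive definite Hessian follow from the scalar test (2), used once for each source and twice for each pair. The argument proves both necessity and sufficiency, covers noncircular sources and mismatched densities, and shows that (10)–(12) can be replaced by (14).

## A. APPENDIX

**Proof of Theorem 1 and Corollary 1**

*Step 1: Linearization.* Replacing $\mathbf{W}_0$ by $(\mathbf{I}+\mathbf{Z})\mathbf{W}_0$ replaces $\mathbf{y}$ by $\mathbf{y}+\mathbf{Z}\mathbf{y}$. By (1), the first-order change in $G_{ij}$ is

$$B_{ij}=\sum_k\Big(z_{ik}^*E\{\theta_iy_k^*y_j\}+z_{ik}E\{\eta_iy_ky_j\}+z_{jk}E\{\psi_iy_k\}\Big).$$

If $k\neq j$, at least one of $j,k$ differs from $i$. In the first two expectations, the corresponding output is then a zero-mean factor independent of the other factors, so both expectations vanish. The third is given by (6). Hence, for all $i,j$,

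$$B_{ij}=E\{\theta_i|y_j|^2\}\,z_{ij}^*+E\{\eta_iy_j^2\}\,z_{ij}+z_{ji}. \tag{15}$$

The two coefficients are $v_i,u_i$ if $i=j$. If $i\ne j$, they are the numbers $a,b$ of (13), by independence.

By (4) and (6), along the line $(\mathbf{I}+t\mathbf{Z})\mathbf{W}_0$ we have $dL/dt=2t\,\mathrm{Re}\sum B_{ij}z_{ij}+o(t)$. Half the Hessian in the direction $\mathbf{Z}\mathbf{W}_0$ is therefore

$$\mathrm{Re}\sum_{i,j}B_{ij}z_{ij}=\sum_ih_{v_i,u_i+1}(z_{ii})+\sum_{i<j}Q_{ij}(z_{ij},z_{ji}), \tag{16}$$

where

$$Q_{ij}(z,w)=h_{a,b}(z)+2\,\mathrm{Re}(zw)+h_{a',b'}(w).$$

The summands involve disjoint sets of variables, so stability means that each of them is positive definite. By (2), the first sum gives $v_i>|u_i+1|$, which is equivalent to (8) and (9). It remains to treat a single $Q=Q_{ij}$.

*Step 2: Completing the square.* Since $Q(z,0)=h_{a,b}(z)$, positive definiteness requires $a>|b|$. Suppose that this holds. Then $\Delta>0$, and $z_0=(b^*w-aw^*)/\Delta$ satisfies $az_0^*+bz_0=-w$. Consequently

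$$\begin{aligned}h_{a,b}(z-z_0)&=h_{a,b}(z)-\mathrm{Re}\{(2z-z_0)(az_0^*+bz_0)\}\\&=h_{a,b}(z)+2\,\mathrm{Re}(zw)-\mathrm{Re}(z_0w).\end{aligned}$$

As $\mathrm{Re}(z_0w)=h_{-a,b^*}(w)/\Delta$, we obtain

$$Q(z,w)=h_{a,b}(z-z_0)+\frac{h_{m,n}(w)}{\Delta},\qquad m=a'\Delta-a,\quad n=b'\Delta+b^*. \tag{17}$$

The variables $z-z_0$ and $w$ can be chosen independently. By (2), $Q$ is thus positive definite if and only if $a>|b|$ and $m>|n|$. This proves Corollary 1.

*Step 3: Exchanging the two sources.* Let $m'=a\Delta'-a'$. In the notation (13), the left side of (11) is $(m+m')/(aa')$, and the left side of (12) is

$$D=\Delta\Delta'-2aa'-2\,\mathrm{Re}(bb')+1.$$

Conditions (10)–(12), for both orders of the pair, therefore read

$$a>0,\qquad a'>0,\qquad m+m'>0,\qquad D>0. \tag{18}$$

Moreover,

$$m^2-|n|^2=\Delta^2\Delta'-2\Delta\big(aa'+\mathrm{Re}(bb')\big)+a^2-|b|^2=\Delta D. \tag{19}$$

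Neither (18) nor the positive definiteness of $Q$ is affected by exchanging $i$ and $j$.

If $Q$ is positive definite, Step 2 gives $a>|b|$ and $m>|n|$, so $D>0$ by (19). The exchange gives $a'>0$ and $m'>0$, and (18) follows.

Conversely, assume (18). One of $m,m'$ is positive, and after an exchange we may assume that $m>0$. Then $a'\Delta>a>0$, so $\Delta>0$ and $a>|b|$. Now (19) gives $m>|n|$, and $Q$ is positive definite by Step 2. ∎

**Remark** (not needed for the proof above). In the coordinate $\mathbf{Z}$, the mean of (5) is a map $\Phi(\mathbf{Z})=\mathbf{Z}-\mu J\mathbf{Z}+o(\|\mathbf{Z}\|)$, where $J\mathbf{Z}=[B_{ij}^*]$. By (15), the real-linear operator $J$ is self-adjoint for the inner product $\mathrm{Re}\,\mathrm{tr}(\mathbf{V}^H\mathbf{Z})$, and its quadratic form is (16).

If this form is positive definite, then $\|I-\mu J\|<1$ for small $\mu>0$, so $\|\Phi(\mathbf{Z})\|\le\kappa\|\mathbf{Z}\|$ near $\mathbf{0}$ for some $\kappa<1$. Conversely, suppose that the iterates satisfy $\|\Phi^k(\mathbf{Z})\|\le C\kappa^k\|\mathbf{Z}\|$ for all $k$ and all $\mathbf{Z}$ near $\mathbf{0}$, with $\kappa<1$. Letting $\mathbf{Z}\to\mathbf{0}$ gives $\|(I-\mu J)^k\|\le C\kappa^k$, which forces every eigenvalue of $J$ to be positive. Thus (8)–(12) also characterize local exponential stability of the mean update for small step sizes.

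## B. REFERENCES

[1] H. Li and T. Adalı, "Stability analysis of complex maximum likelihood ICA using Wirtinger calculus," in *Proc. ICASSP*, 2008.

[2] S.-I. Amari, T. Chen, and A. Cichocki, "Stability analysis of learning algorithms for blind source separation," *Neural Networks*, vol. 10, pp. 1345–1351, 1997.

[3] J.-F. Cardoso and B. H. Laheld, "Equivariant adaptive source separation," *IEEE Trans. Signal Processing*, vol. 44, pp. 3017–3030, 1996.

[4] J.-F. Cardoso, "On the stability of source separation algorithms," *J. VLSI Signal Processing Systems*, vol. 26, pp. 7–14, 2000.

[5] P. Forré, "Foundations of independent component analysis," arXiv:2608.13229, 2026.

[6] J.-F. Cardoso and T. Adalı, "The maximum likelihood approach to complex ICA," in *Proc. ICASSP*, 2006.

[7] H. Li and T. Adalı, "Algorithms for complex ML ICA and their stability analysis using Wirtinger calculus," *IEEE Trans. Signal Processing*, vol. 58, 2010.

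[8] B. Loesch and B. Yang, "Cramér-Rao bound for circular and noncircular complex independent component analysis," *IEEE Trans. Signal Processing*, vol. 61, 2013.

[9] J. Eriksson and V. Koivunen, "Complex random vectors and ICA models: Identifiability, uniqueness, and separability," *IEEE Trans. Information Theory*, vol. 52, pp. 1017–1029, 2006.
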